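# On the exact cost of integrating log-Lipschitz functions over the cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a positive function on $[0,1]^n$ whose logarithm is $\alpha$-Lipschitz in the maximum norm. We give a randomized $(1+\epsilon)$-approximation of its integral in time $e^{\kappa\alpha}\,\mathrm{poly}(n,\alpha,1/\epsilon)$, where $\kappa=0.1303\ldots$. For each smaller positive exponent we determine the logarithm of the best approximation ratio, to first order. The matching lower bounds use dimension $n=\Theta(\alpha)$. They are unconditional for black-box algorithms, and assume randomized SETH for polynomial-time computable $F$. For $\alpha=\lfloor cn^k\rfloor$ with fixed $c,k>0$, we also show that it is NP-hard to improve, by any constant factor, the logarithm of the ratio obtained by evaluating $F$ once, at the centre of the cube.

## 1 Introduction

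Let $F=e^f$ be a positive function on the cube $C=[0,1]^n$, and let $I(F)$ be its integral. An $R$-approximation of $I(F)$ is a number $V$ with $1/R\le V/I(F)\le R$. We ask how good an approximation can be computed in a given time, when all we know about $F$ is that it is smooth.

Convexity makes the problem tractable, as Dyer, Frieze and Kannan ([5]) showed for volumes. Applegate and Kannan ([1]) treated functions that satisfy

$$|f(x)-f(x')|\le \alpha\,\|x-x'\|_\infty \tag{1}$$

and whose logarithm violates the concavity inequality by at most $\beta$. Their running time is $e^{2\beta}$ times a polynomial in $n$, $\alpha$ and the inverse accuracy.

Koutis ([10]) showed that smoothness alone does not suffice. He calls $F$ *$k$-smooth* if (1) holds with $\alpha\le n^k$, on a cube of constant edge. He proved that $2^{n^k}$-approximation is NP-hard for $(k+3)$-smooth functions, $k\ge3$, and asked what happens with other trade-offs between the parameters and the evaluation time. We determine how far his result can be pushed in terms of the smoothness.

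**Definition 1.1.** *For $\alpha\ge1$, we denote by $\mathcal L(n,\alpha)$ the set of functions $F=e^f$ on $[0,1]^n$ that satisfy (1).*

A cube of edge $c$ is covered by replacing $\alpha$ with $c\alpha$. Algorithms are given $n$ and $\alpha$. Randomized algorithms must succeed with probability $2/3$. A *black-box* algorithm accesses $f$ only by evaluating it, to any requested precision. An *explicit* instance comes with a program that evaluates $f$ at rational points in polynomial time. For explicit instances, the polynomial factors in a time bound may depend on the length and the running time of that program.

Inequality (1) implies $\beta\le\alpha/2$, so [1] handles $\mathcal L(n,\alpha)$ in time $e^\alpha$ times a polynomial. Uniform sampling needs at least $e^{(1/e-o(1))\alpha}$ points: for $f(x)=-\alpha\max_{i\le\alpha/e}x_i$, almost all of the integral comes from a set of volume $e^{-(1/e-o(1))\alpha}$. The true exponent is considerably smaller. Define

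$$G(\tau)=\sup_{0<y\le1}\left(e^{-\tau/y}-y+y\ln y\right),\qquad \kappa=\max_{0<y\le1}\ y\ln\frac1{y-y\ln y}=0.1303\ldots$$

The function $G$ is nonnegative and nonincreasing, $G(0)=1$, and $G(\tau)=0$ exactly when $\tau\ge\kappa$.

**Theorem 1.2.** *There are randomized black-box algorithms that, for $F\in\mathcal L(n,\alpha)$, compute*

*(a) a $(1+\epsilon)$-approximation of $I(F)$ in time $e^{\kappa\alpha}\,\mathrm{poly}(n,\alpha,1/\epsilon)$;*

*(b) for any fixed rational $\tau\in(0,\kappa)$, an $O(e^{G(\tau)\alpha/2})$-approximation in time $e^{\tau\alpha}\,\mathrm{poly}(n,\alpha)$.*

Both parts are optimal in the worst case over the dimension. The randomized Strong Exponential Time Hypothesis (SETH, see [8]) states that for each $\epsilon>0$ there is a clause width for which satisfiability on $m$ variables has no bounded-error algorithm with running time $2^{(1-\epsilon)m}$.

**Theorem 1.3.** *Fix $0\le\tau<\kappa$ and $0<\gamma<G(\tau)$. No randomized algorithm $e^{\gamma\alpha/2}$-approximates $I(F)$ for all $F\in\mathcal L(n,\alpha)$ in time $e^{\tau\alpha}\,\mathrm{poly}(n,\alpha)$. The hard instances have $n=\Theta(\alpha)$. The statement holds unconditionally for black-box algorithms, even if only evaluations are counted. It holds for explicit instances under randomized SETH.*

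So the cost is $(1.139\ldots)^\alpha$, and any smaller base forces an error exponential in $\alpha$.

For polynomial time we obtain the threshold at every polynomial relation between $\alpha$ and $n$, by a deterministic reduction. Let

$$\lambda=\frac\alpha2+\min_{0<r\le1/2}\left(\alpha r+n\ln\frac1{2r}\right)=\begin{cases}\alpha&\text{if }\alpha\le2n,\\ \alpha/2+n+n\ln(\alpha/2n)&\text{if }\alpha>2n.\end{cases}\tag{2}$$

Note that $\alpha/2\le\lambda\le\alpha$.

**Theorem 1.4.** *For $F\in\mathcal L(n,\alpha)$, one evaluation at the centre of $C$ gives an $e^{\lambda/2}$-approximation of $I(F)$. For any fixed rationals $c,k,\epsilon>0$, it is NP-hard to $e^{(1-\epsilon)\lambda/2}$-approximate $I(F)$ on explicit instances with $\alpha=\lfloor cn^k\rfloor$.*

**Corollary 1.5.** *Fix rationals $c,k>0$. Let $c_k=2\ln2$ for $k\le1$, and $c_k=4\ln2$ for $k>1$. Consider $2^{n^k}$-approximation of the integral of explicit $k$-smooth functions on a cube of edge $c$. If $c>c_k$, the problem is NP-hard. If $c<c_k$, one evaluation solves it for all large $n$.*

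Thus $k+3$ in [10] can be replaced by $k$ on a large enough cube, and by nothing smaller unless P = NP. Moreover, the logarithms of the hard integrands take $O(n^4)$ operations to evaluate, whatever $k$ is. They are piecewise linear, so they are smooth in the sense of (1) but, unlike those of [10], not differentiable.

The closest earlier result is that of Vence-Nogueira ([15]). He proves that sampling a Gaussian measure tilted by a function that is $L$-Lipschitz in the Euclidean norm takes $\Theta(Le^{L^2/8})$ evaluations, and he also estimates the normalizing constant. Three ingredients of our upper bound appear there:

- the weight $1+e^{f-a}$;
- a coordinate-by-coordinate coupling followed along straight lines;
- the arithmetic-geometric mean inequality for the Jacobian of that coupling.

The last two go back to Knothe ([9]) and McCann ([12]). The Gaussian argument gains its exponent from the curvature of the Gaussian density. The cube has no such curvature, and we use instead a transport inequality for the maximum norm (Lemmas 3.4 and 3.5). Isoperimetry in that norm was studied in [3] and [2]. To our knowledge, neither the trade-off between time and ratio nor the sharp bounds for explicit instances had an earlier counterpart for Lipschitz tilts. Rates in fixed dimension, up to dimension-dependent constants, are given in [7].

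On the hardness side, Talwar ([14]) hides a Lipschitz cone at the encoding of a satisfying assignment, and Dobzinski and Vondrák ([4]) use list decoding to turn oracle lower bounds into computational ones. We use both ideas, with a decoder that searches a tree as in sequential decoding ([16]).

Section 2 describes the ideas, section 3 contains the proofs, and section 4 lists what remains open.

## 2 Overview

The hard integrands are built from cones. Choose $s=y\alpha$ coordinates and let $d(x)$ be the largest of them. The integral of $e^{-\alpha d}$ is about $e^{-\alpha(y-y\ln y)}$.

We hide this cone under a background $e^{-\alpha\Delta(x)}$, where $\Delta(x)$ is a quantile of all the coordinates of $x$. For the $p$-quantile in high dimension, the background has integral about $e^{-\alpha p}$. At every point, however it is chosen, a random cone rises above the background with probability at most $p^s$. Setting $p^s=e^{-\tau\alpha}$, the ratio of the two integrals is about $\exp(\alpha(e^{-\tau/y}-y+y\ln y))$. This is the origin of $G$.

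To make the integrand explicit, we give each truth assignment a cone and keep the cones of the satisfying assignments. The coordinates of a cone are read off a path in a tree. The few cones that are visible at a point can then be found by searching from the root.

The algorithm starts a Metropolis walk at a uniform point, and kills it at a rate that is high where $F$ is small. The probability that the walk survives for a long time is an effective conductance. Suitably scaled, it never overestimates the integral of the weights. It is large whenever there is a flow of low energy from the uniform measure to the target measure. We construct such a flow, and its congestion is governed by the same function $G$. The walk does not have to mix, and this is why it remains useful below the exponent $\kappa$.

## 3 The Proofs

### 3.1 Definition and Properties of the Function $F_W$

A *literal* is a pair $(i,\sigma)$ with $i\in[n]$ and $\sigma\in\{0,1\}$. We use a forest whose non-root nodes carry literals, and whose leaves are associated with truth assignments to $m$ Boolean variables. For a node $v$, let $d_v(x)$ be the maximum of $|x_i-\sigma|$ over all literals on the path from the root to $v$. For a root, $d_v=0$.

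Given a 1-Lipschitz function $\Delta:C\to[0,1]$ and a set $W$ of leaves, define

$$F_W=e^{f_W},\qquad f_W(x)=-\alpha\min\Big(\Delta(x),\ \min_{v\in W}d_v(x)\Big).$$

Maxima, minima and order statistics of 1-Lipschitz functions are 1-Lipschitz. Hence $F_W\in\mathcal L(n,\alpha)$. In a reduction from a formula $\Phi$, the set $W$ consists of the leaves whose assignments satisfy $\Phi$.

**Lemma 3.1.** *Suppose the path to some leaf $v\in W$ carries at most $s\le\alpha$ literals, and no coordinate appears on it with both signs. Then $I(F_W)\ge\exp(-s-s\ln(\alpha/s))$.*

*Proof.* The set where $d_v\le s/\alpha$ has volume at least $(s/\alpha)^s$, and $F_W\ge e^{-s}$ on it. ∎

We need two families of forests. Throughout, $m$ is large.

**Family A (for Theorem 1.3).** Since $\gamma<G(\tau)$, there are rationals $0<y\le1$ and $0<p<p'<e^{-\tau/y}$ with

$$p-y+y\ln y>\gamma.\tag{3}$$

For an integer $d$, put $D=2^d$ and $\ell=\lceil(2+\ln D)/\ln(1/p')\rceil$. As $d$ grows, $y\ln D/\ell$ tends to $y\ln(1/p')>\tau$. Fix $d$ so that $\tau_1=y\ln D/\ell>\tau$.

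By padding, assume that $d$ divides $m$. Let $s=\ell m/d$ and $\alpha=s/y$, and let $n$ be the least power of two that is at least $\alpha/(p'-p)^2$. Then $n=\Theta(\alpha)$ and

$$2^m=e^{\tau_1\alpha}.\tag{4}$$

The forest is a single complete $D$-ary tree of depth $m/d$. Every non-root node carries $\ell$ literals of sign $0$. Their coordinates are uniform in $[n]$, and are $\ell n$-wise independent over the whole tree. They can be generated by a random polynomial of degree less than $\ell n$ over $GF(2^{2m})$, keeping $\log_2n$ bits of each value. We let $\Delta(x)$ be the $\lceil p'n\rceil$-th smallest coordinate of $x$.

**Family B (for Theorem 1.4).** Fix $0<\epsilon<1/3$. Choose $\delta$, a negative power of two, so small that $2\delta<\epsilon$ and

$$2^{H_2(2\delta)}\,(1-\epsilon)^{\epsilon-2\delta}\le1,\tag{5}$$

where $H_2$ is the binary entropy. Let $n$ be the least power of two that is at least $m^A$, for a large constant $A$. We identify $[n]$ with the field $GF(n)$, and set $\alpha=\lfloor cn^k\rfloor$.

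We use the extractors of Guruswami, Umans and Vadhan ([6], Theorem 1.5). For inputs of $m$ bits, min-entropy $K\le m$ and error $\xi$, they are polynomial-time computable, have seed length $O(\log m+\log(1/\xi))$, and output at least $K/2$ bits.

Take $K=2\log_2n$ and $\xi=\delta/2$. This gives a map $\Gamma:\{0,1\}^m\times[D]\to GF(n)$ with $D=m^{O(1)}$, where the exponent does not depend on $A$, such that

$$|\Gamma(U\times[D])|>(1-\delta)n\quad\text{whenever }|U|\ge n^2.\tag{6}$$

Let $s=2mD$. Take $A$ so large that $s^2<n$ and $s\ln\alpha=o(\alpha)$.

Fix distinct field elements $\omega_{j,\sigma}$, for $j\in[m]$ and $\sigma\in\{0,1\}$. The forest has one complete binary tree of depth $m$ for each $a\in GF(n)$. A node $v$ of depth $j$ is named by its $j$ bits, padded with zeros. In tree $a$ it carries the literals

$$\big(\Gamma(v,e)+a\,\omega_{j,\sigma},\ \sigma\big),\qquad e\in[D],\ \sigma\in\{0,1\}.$$

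Fix an assignment. Its path carries at most $s$ literals in each tree. Two of them with opposite signs have the same coordinate for exactly one value of $a$. Since $s^2<n$, the path satisfies the hypothesis of Lemma 3.1 in at least one tree.

We let $\Delta(x)$ be $1/2$ plus the $2\delta n$-th largest of the numbers $|x_i-1/2|$.

### 3.2 Evaluating $F_W$ in Polynomial Time

Call a node $v$ *alive* at $x$ if $d_v(x)<\Delta(x)$. Only alive leaves affect $f_W(x)$, and the ancestors of an alive node are alive. We can therefore evaluate $f_W(x)$ by searching from the roots, expanding only alive nodes, and testing $\Phi$ at the alive leaves. It remains to bound the number of alive nodes.

**Lemma 3.2.** *In family A, with probability at least $1-(2/e)^n$ over the literals, fewer than $n$ non-root nodes are alive at every $x\in C$.*

*Proof.* The set $U(x)=\{i:x_i<\Delta(x)\}$ has fewer than $p'n$ elements. Suppose that $n$ non-root nodes are alive at $x$. The first $n$ of them in breadth-first order form, with the root, a subtree. All the literals of this subtree have their coordinates in $U(x)$.

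A subtree with $n$ non-root nodes is determined by which $n$ of the $Dn$ child positions of its first $n$ nodes, the root included, are occupied. So there are at most $\binom{Dn}{n}\le(eD)^n$ such subtrees. For a fixed subtree and a fixed set $U$ with $|U|<p'n$, all $\ell n$ coordinates fall in $U$ with probability at most $(p')^{\ell n}$.

There are at most $2^n$ sets $U$, and $eD(p')^\ell\le1/e$ by the choice of $\ell$. The union bound gives the claim. ∎

**Lemma 3.3.** *In family B, at every $x\in C$, each level of each tree has fewer than $n^2$ alive nodes.*

*Proof.* At least $2\delta n$ coordinates satisfy $|x_i-1/2|\ge\Delta(x)-1/2$. At least half of them lie on the same side of $1/2$. So for some $\sigma$, at least $\delta n$ coordinates satisfy $|x_i-\sigma|\ge\Delta(x)$.

By (6), any $n^2$ nodes on one level of one tree carry literals of sign $\sigma$ on more than $(1-\delta)n$ coordinates. One of these literals has $|x_i-\sigma|\ge\Delta(x)$, and its node is not alive. ∎

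In both families, $f_W$ can thus be evaluated in time polynomial in $m$, $|\Phi|$ and the length of $x$. In family A we stop the search once it finds $n$ alive non-root nodes, so the program is fast even when the choice of literals is bad. In family B with a 3-CNF formula, the search takes $n^3\,\mathrm{poly}(m)$ comparisons and bit operations. This is $O(n^4)$ when $A$ is large.

### 3.3 Bounding the Integrals

Let $X$ be uniform in $C$. If $W$ is empty, then $I(F_W)=\mathbf E\,e^{-\alpha\Delta(X)}$.

*Proof of Theorem 1.3.* We use family A. If $\Delta(X)<p$, then at least $p'n$ coordinates of $X$ are below $p$. By Hoeffding's inequality this has probability at most $e^{-2(p'-p)^2n}\le e^{-2\alpha}$. Therefore

$$I(F_\emptyset)\le2e^{-\alpha p}.$$

If $W\ne\emptyset$, Lemma 3.1 gives

$$I(F_W)\ge e^{-\alpha(y-y\ln y)}.$$

By (3), the ratio of these bounds exceeds $e^{\gamma\alpha}$ by a factor exponential in $\alpha$. So an $e^{\gamma\alpha/2}$-approximation tells whether $W$ is empty.

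Suppose explicit instances could be approximated this well in time $e^{\tau\alpha}$ times a polynomial. By (4) and Lemma 3.2, we could decide satisfiability with bounded error in time $2^{(\tau/\tau_1)m}\,\mathrm{poly}(m,|\Phi|)$, for every clause width. Since $\tau<\tau_1$, this contradicts randomized SETH.

For the black-box bound, fix literals that satisfy the conclusion of Lemma 3.2, and let $v$ be a uniformly random leaf. The functions $F_\emptyset$ and $F_{\{v\}}$ differ at $x$ only if $v$ is alive at $x$. For each $x$ this has probability less than $n/2^m$.

Run an algorithm that makes at most $T$ evaluations on both functions, with the same random bits. The runs differ with probability at most $Tn/2^m$. A correct algorithm needs this probability to be at least $1/3$. Hence $T\ge e^{\tau_1\alpha}/3n$. ∎

*Proof of Theorem 1.4.* Let $o$ be the centre of $C$. By (1), $I(F)\le F(o)e^{\alpha/2}$. Integrating only over $\|x-o\|_\infty\le r$ gives $I(F)\ge F(o)e^{-\alpha r}(2r)^n$. So $\ln(I(F)/F(o))$ lies in $[\alpha/2-\lambda,\ \alpha/2]$, and $F(o)e^{(\alpha-\lambda)/2}$ is an $e^{\lambda/2}$-approximation.

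For the hardness we reduce from 3-SAT, using family B. If $\Delta(X)\le1/2+r$, then some $(1-2\delta)n$ coordinates of $X$ are within $r$ of $1/2$. For $2r\le1-\epsilon$, inequality (5) gives

$$\Pr[\Delta(X)\le1/2+r]\le\binom n{2\delta n}(2r)^{(1-2\delta)n}\le(2r)^{(1-\epsilon)n}.$$

Split $(0,(1-\epsilon)/2]$ into $\alpha$ equal intervals. Consider the event that $\Delta(X)-1/2$ lies in the interval with right end $r$. By (2), its contribution to $I(F_\emptyset)$ is at most

$$e^{1-\alpha/2-\alpha r}(2r)^{(1-\epsilon)n}\le e^{1-(1-\epsilon)\lambda}.$$

The event $\Delta(X)>1-\epsilon/2$ contributes at most $e^{-(1-\epsilon/2)\alpha}\le e^{-(1-\epsilon)\lambda}$. Thus for an unsatisfiable formula

$$I(F_W)\le(3\alpha+1)\,e^{-(1-\epsilon)\lambda}.$$

For a satisfiable formula, Lemma 3.1 gives $I(F_W)\ge e^{-o(\alpha)}$. Since $\lambda\ge\alpha/2$, the ratio of the two bounds is at least $e^{(1-2\epsilon)\lambda}$. So an $e^{(1-3\epsilon)\lambda/2}$-approximation decides satisfiability, and $\epsilon$ was arbitrary. ∎

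For Corollary 1.5, rescale to the unit cube, so that $\alpha=cn^k$. If $k<1$, then $\lambda=\alpha$ for large $n$. If $k>1$, then $\lambda=(1/2+o(1))\alpha$. If $k=1$, then $\lambda/n$ is an increasing function of $c$ that equals $c$ for $c\le2$. In each case, comparing $\lambda/2$ with $n^k\ln2$ gives the threshold $c_k$.

### 3.4 Transport in the Maximum Norm

We turn to the algorithm. Divide $[0,1]$ into $N$ equal intervals, and $C$ into the corresponding $N^n$ cells. A *step density* is a positive probability density that is constant on each cell.

In this subsection $r$ is a positive multiple of $1/N$, and $\theta\in(0,1)$ satisfies

$$u+r\ge u^\theta\qquad\text{for all }u\in[0,1].\tag{7}$$

**Lemma 3.4.** *For every step density $\rho$ on $[0,1]$ there is an increasing piecewise linear bijection $S$ of $[0,1]$ such that $|S(x)-x|\le r$ for all $x$, and*

$$\int_0^1\big(\rho(x)/S'(x)\big)^{1/\theta}dx\le1.$$

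*Proof.* Let $\rho_i$ be the value of $\rho$ on the $i$-th interval. A *plan* is a nonnegative matrix $(P_{ij})$ with row sums $\rho_i$, such that $P_{ij}=0$ when $|i-j|>rN$. Choose a plan whose column sums $\psi_j$ minimize $\sum_j\psi_j^2$. Put

$$\varphi_i=\min_{|j-i|\le rN}\psi_j.$$

In any plan with these column sums, $P_{ij}>0$ implies $\psi_j=\varphi_i$. Otherwise, moving a little of $P_{ij}$ to a column that attains the minimum would decrease $\sum_j\psi_j^2$. Every row has a positive entry, so $\psi_i\ge\varphi_i>0$ for all $i$. We regard $\psi$ and $\varphi$ as step functions on $[0,1]$.

Define $S$ by $\int_0^{S(x)}\psi=\int_0^x\rho$. The plan turns $\rho$ into $\psi$ by translations of length at most $r$. So $\int_0^x\rho$ lies between $\int_0^{x-r}\psi$ and $\int_0^{x+r}\psi$, where $\psi$ is extended by zero. It follows that $|S(x)-x|\le r$.

Consequently $S$ itself induces a plan with column sums $\psi$. By the previous observation, for almost all $x$,

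$$\rho(x)/S'(x)=\psi(S(x))=\varphi(x).$$

For $v>0$, the set $\{\psi>v\}$ contains the $r$-neighbourhood in $[0,1]$ of $E_v=\{\varphi>v\}$. If $E_v$ is nonempty, this neighbourhood has length at least $\min(1,|E_v|+r)$. By (7), this is at least $|E_v|^\theta$. Minkowski's inequality, applied to $\varphi=\int_0^\infty\mathbf 1_{E_v}\,dv$, now gives

$$\|\varphi\|_{1/\theta}\le\int_0^\infty|E_v|^\theta\,dv\le\int_0^\infty|\{\psi>v\}|\,dv=1.\qquad∎$$

**Lemma 3.5.** *Let $\rho$ be a step density on $C$, and let $0<\eta<1$. There is a map $S:C\to C$ with $\|S(x)-x\|_\infty\le r$ for all $x$, and a set $B$ of $\rho$-measure at least $1-\eta$, such that the following hold for all $t\in[0,1]$.*

*(i) The map $S_t=(1-t)\,\mathrm{id}+tS$ is a piecewise affine bijection of $C$. Its $i$-th coordinate depends only on $x_1,\dots,x_i$, and is strictly increasing in $x_i$.*

*(ii) If $X$ has density $\rho$ and $x\in B$, then the density of $S_t(X)$ at $S_t(x)$ is at most $\rho(x)^{1-t+\theta t}/\eta$.*

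*Proof.* Write $\rho(x)=\prod_i\rho_i(x_i\mid x_1,\dots,x_{i-1})$. Each conditional density is a step density, and depends only on the intervals that contain $x_1,\dots,x_{i-1}$. Let the $i$-th coordinate of $S$ be the map that Lemma 3.4 gives for $\rho_i$. Then (i) holds, since $S_t(x)=x'$ can be solved one coordinate at a time.

Let $g_i(x)$ be the derivative of the $i$-th coordinate of $S$ with respect to $x_i$, and let $g=\prod_ig_i$. Integrating over $x_n,\dots,x_1$ in this order, Lemma 3.4 gives

$$\int_C(\rho/g)^{1/\theta}\,dx\le1.$$

Equivalently, $(\rho/g)^{1/\theta}/\rho$ has mean at most $1$ under $\rho$. By Markov's inequality, $\rho/g\le(\rho/\eta)^\theta$ on a set $B$ of $\rho$-measure at least $1-\eta$.

The Jacobian of $S_t$ is $\prod_i(1-t+tg_i)\ge g^t$. So for $x\in B$, the density in (ii) is at most

$$\rho/g^t=\rho^{1-t}(\rho/g)^t\le\rho^{1-t+\theta t}/\eta.\qquad∎$$

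The next inequality connects condition (7) with $G$. For all $\tau,h>0$ and $u\in[0,1]$,

$$u+\frac h\alpha+G(\tau)\ge u^{\tau\alpha/h}.\tag{8}$$

The cases $u=0$ and $u=1$ are clear. Otherwise define $y$ by $h/\alpha=y\ln(1/u)$. Then the right side of (8) equals $e^{-\tau/y}$.

- If $y\le1$, minimizing over $u$ gives $u+y\ln(1/u)\ge y-y\ln y$, and (8) follows from the definition of $G$.
- If $y>1$, then $u+y\ln(1/u)\ge u+\ln(1/u)\ge1$, and (8) is immediate.

### 3.5 A Killed Random Walk

Fix $0<\tau\le\kappa$ and $0<\delta\le1/100$. Write $b=\tau\alpha$ and $G=G(\tau)$. Let $N$ be the least power of two that is at least $\alpha/\delta$.

For a cell $z$, let $f(z)$ be the value of $f$ at its centre. By (1), the sum $\hat I=N^{-n}\sum_ze^{f(z)}$ is within a factor $e^{\delta/2}$ of $I(F)$. For a real parameter $L$, put

$$w(z)=1+e^{f(z)-L},\qquad Z=N^{-n}\sum_zw(z)=1+\hat Ie^{-L}.$$

We also regard $w$ as a step function on $C$. The function $v\mapsto\ln(1+e^v)$ is 1-Lipschitz, and $\alpha/N\le1$. Hence

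$$w(x')\ge w(x)\,e^{-\alpha\|x-x'\|_\infty-1}.\tag{9}$$

For the same reason, the weights of adjacent cells differ by a factor of at most $e$, and any two weights differ by a factor of at most $e^\alpha$.

Let

$$J=\lceil\alpha\rceil,\qquad H=J(J+1)e^{b+3}/\delta,$$

and let $T$ be an integer between $48n^2N^2H/\delta$ and twice that number.

A *trial* starts in a uniformly random cell. In one step from a cell $z$:

- with probability $1/T$, the trial ends in success;
- with probability $1/(4w(z))$, it ends in failure;
- for each cell $z'$ that shares a facet with $z$, it moves to $z'$ with probability $\min(1,w(z')/w(z))/8n$;
- otherwise it stays at $z$.

This is a regenerative simulation, in the spirit of [13]. Let $q$ be the probability of success, and let $Q=Tq/4$.

**Proposition 3.6.** *We always have $Q\le Z$. If $Z\ge e^{\alpha G}$, then*

$$Q\ge\frac{(1-\delta)^2}{1/Z+\delta}.$$

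*Proof.* Form an electrical network on the cells and two more vertices $v_0,v_1$. The conductances are

$$c(v_0,z)=N^{-n},\qquad c(z,v_1)=\frac{4w(z)}T\,N^{-n},\qquad c(z,z')=\frac{\min(w(z),w(z'))}{2n}\,N^{-n},$$

where $z,z'$ are adjacent. Add a loop at $z$ to bring its total conductance to $4w(z)N^{-n}$.

A trial is the random walk on this network started at $v_0$. It succeeds if it reaches $v_1$ before it returns to $v_0$. The total conductance at $v_0$ is $1$, so $q$ is the effective conductance between $v_0$ and $v_1$ ([11], chapter 2). It is at most the total conductance at $v_1$, which is $4Z/T$. This proves $Q\le Z$.

For the second claim we use Thomson's principle (also in [11], chapter 2). A flow from $v_0$ to $v_1$ with strength $\mu$ has energy $\sum(\text{current})^2/c$ at least $\mu^2/q$. We construct a flow of small energy.

*The paths.* Let $\rho=w/Z$. This is a step density with $\rho\le e^\alpha$. Put $x$ in class $0$ if $\rho(x)\le e^b$. Put it in class $i\in[J]$ if $e^{h-1}<\rho(x)\le e^h$, where $h=b+i$. Every point has a class.

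For class $i\ge1$, take $\theta=b/h$, and let $r$ be the least multiple of $1/N$ that is at least $h/\alpha+G$. Then (7) holds by (8), and

$$\alpha r\le h+\alpha G+1.$$

Apply Lemma 3.5 to $\rho$ with these parameters and $\eta=\delta/J$. This gives a map $S^{(i)}$ and a set $B^{(i)}$. For class $0$, let $S^{(0)}$ be the identity and $B^{(0)}=C$.

Draw $X$ with density $\rho$. If $X$ is in class $i$, put $X_t=S^{(i)}_t(X)$, and call $X$ *good* if $X\in B^{(i)}$. Then $X$ is good with probability at least $1-\delta$.

*The densities.* Let $x$ be a good point of class $i\ge1$, and let $x'=S_t^{(i)}(x)$. By Lemma 3.5 and $\rho(x)^\theta\le e^b$, this class contributes at most $\rho(x)^{1-t}e^{bt}/\eta$ to the density of $X_t$ at $x'$. By (9), $w(x')\ge Z\rho(x)e^{-\alpha rt-1}$. The ratio of the contribution to $w(x')$ is therefore at most

$$\frac e{\eta Z}\left(\frac{e^{b+\alpha r}}{\rho(x)}\right)^t\le\frac e{\eta Z}\,e^{(b+\alpha G+2)t}\le\frac{e^{b+3}}\eta.$$

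The last step uses $Z\ge e^{\alpha G}$. At $t=1$, the contribution itself is at most $e^b/\eta$. Class $0$ contributes at most $e^b$ at every time, and $w\ge1$.

Summing over the classes, we get the following bounds on the event that $X$ is good:

$$\text{the density of }X_t\text{ is at most }Hw,\qquad\text{the density of }X_1\text{ is at most }H.\tag{10}$$

*The flow.* Almost surely, neither end of the segment from $X_0$ to $X_1$ lies on a grid hyperplane, and the segment never meets two grid hyperplanes at once. To see the latter, fix one of the maps and two coordinates $j<j'$. Given $x_1,\dots,x_{j'-1}$ off the grid, coordinate $j$ takes a grid value at finitely many times. At each such time, Lemma 3.5(i) shows that coordinate $j'$ takes a grid value for only finitely many $x_{j'}$.

The segment thus determines a path of adjacent cells with at most $nN$ edges. When $X$ is good, send one unit from $v_0$ to the cell of $X_1$, along this path to the cell of $X_0$, and then to $v_1$. The expectation is a flow of strength at least $1-\delta$.

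We bound the probability that $X$ is good and the segment crosses the facet between $z$ and $z'$. The points of $z\cup z'$ within distance $1/M$ of this facet form a slab of volume $2N^{1-n}/M$. Each coordinate of $X_t$ moves with speed at most $1$. So if the segment crosses the facet, then for all large $M$ one of the points $X_{1/M},X_{2/M},\dots,X_1$ lies in the slab. By Fatou's lemma and (10), the probability is at most

$$2N^{1-n}H\max(w(z),w(z'))\le4e\,nNH\,c(z,z').$$

*The energy.* On any set of edges, the energy is at most the largest ratio of current to conductance, times the sum of the absolute currents.

- On the edges between cells, the ratio is at most $4enNH$ and the sum is at most $nN$.
- On the edges at $v_0$, the ratio is at most $H$ by (10), and the sum is at most $1$.
- On the edge from $z$ to $v_1$, the current is at most $w(z)N^{-n}/Z$. So the ratio is at most $T/4Z$, and the sum is at most $1$.

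The total energy is at most $T/4Z+12n^2N^2H$. By Thomson's principle and the choice of $T$,

$$\frac1Q=\frac4{Tq}\le\frac1{(1-\delta)^2}\left(\frac1Z+\frac{48n^2N^2H}T\right)\le\frac{1/Z+\delta}{(1-\delta)^2}.\qquad∎$$

### 3.6 Estimating the Integral

*Proof of Theorem 1.2.* Let $o$ be the centre of $C$. We try every $L$ for which $L-f(o)$ is an integer in $[-2\alpha-3,\alpha]$. There are at most $3\alpha+4$ such values.

For each $L$, run independent trials until $M=\lceil100(3\alpha+4)/\delta^2\rceil$ of them have succeeded. If this takes $R$ trials, put $\hat Q=TM/4R$.

Every step ends in success with probability exactly $1/T$. So the expected number of steps for each $L$ is $MT=e^b\,\mathrm{poly}(n,\alpha,1/\delta)$.

The number $R$ is a sum of $M$ independent geometric variables with mean $1/q$. By Chebyshev's inequality and a union bound, with probability at least $0.99$ we have

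$$\frac Q{1+\delta}\le\hat Q\le\frac Q{1-\delta}$$

for all $L$. Assume that this holds, and let $L^*$ be the largest $L$ with $\hat Q\ge3$. Proposition 3.6 has two consequences.

- If $\hat Q\ge3$, then $Z\ge Q>2$, and so $\hat Ie^{-L}>1$.
- If $\hat Ie^{-L}\ge4e^{\alpha G}$, then $Z\ge\max(5,e^{\alpha G})$, and so $\hat Q\ge(1-\delta)^2/\big((1/5+\delta)(1+\delta)\big)>3$.

We have $|\ln\hat I-f(o)|\le\alpha/2$ and $G\le1$. So one of the values tried satisfies $4e^{\alpha G}\le\hat Ie^{-L}<4e\cdot e^{\alpha G}$. Hence $L^*$ exists, and

$$1<\hat Ie^{-L^*}<11\,e^{\alpha G}.\tag{11}$$

For part (b), take $\delta=1/100$ and output $e^{L^*+\alpha G/2}$. It suffices to know $\alpha G$ to within an additive constant.

For part (a), take $\tau=\kappa$, so that $G=0$. By (11), $2<Z<12$ at $L^*$. Proposition 3.6 then gives $\hat Q=(1\pm O(\delta))Z$. Since $Z-1>Z/2$,

$$e^{L^*}(\hat Q-1)=(1\pm O(\delta))\,\hat I=(1\pm O(\delta))\,I(F).$$

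We output this number, with $\delta$ a small enough constant multiple of $\epsilon$.

To get a worst-case time bound, stop after $100$ times the expected total number of steps. This adds at most $0.01$ to the failure probability. The transition probabilities are then needed to only $O(\alpha+\log(n/\delta))$ bits for the distribution of the whole run to change by at most another $0.01$. ∎

## 4 Conclusions

In the worst case over the dimension, integrating a function with an $\alpha$-Lipschitz logarithm costs $e^{(\kappa+o(1))\alpha}$, up to polynomial factors. With a smaller fixed rational exponent $\tau>0$, the best ratio is $e^{(G(\tau)/2+o(1))\alpha}$. The lower bounds are unconditional for black-box algorithms and rest on randomized SETH for explicit integrands. When $\alpha=\lfloor cn^k\rfloor$, a single evaluation gives the best logarithm of the ratio that deterministic polynomial time allows, to first order, unless P = NP.

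The instances of Theorem 1.3 need $n$ to be a sufficiently large constant multiple of $\alpha$. When $n$ is much smaller than $\alpha$, summing over a grid is faster than our algorithm. Theorem 1.4 covers polynomial time in every regime, but we do not know the full trade-off when both $\alpha/n$ and the exponent of the running time are prescribed.

Our bounds make no use of $\beta$. The natural next step in the question raised in [10] is the exact exponent for functions that satisfy (1) and are also nearly log-concave, with $\beta$ a small fixed fraction of $\alpha$.
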